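# An arccosine law for transmission over the Gaussian broadcast channel with feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*— We consider the transmission of correlated, memoryless, finite-alphabet sources over a physically degraded Gaussian broadcast channel whose inner (strongest) output is fed back to the encoder. We determine exactly how well the outer receivers can do when the inner receiver's distortion requires the full capacity of its channel. The result assumes at least one channel use per source letter. It covers a class of outer distortions that includes squared error and every bounded distortion on a binary source. In particular, for capacity-achieving feedback codes of rate at most one bit, the least bit error rate at a noisier receiver is $\pi^{-1}\arccos\rho$, where $\rho^2$ is the ratio of the two output powers. The converse holds at every rate and also applies to codes without feedback. For equiprobable bits, infinite bandwidth, and an exactly optimal inner receiver, the same law holds under full nested feedback and is attained in real time.

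## I. Problem formulation and main result

We study what a code that is optimal for one receiver can still deliver to the receivers behind it. The system is a Gaussian version of the broadcast system of Mahajan [1]. Logarithms are natural, and $\varphi$ and $\Phi$ are the standard normal density and distribution function.

The source letters $S_j=(U_j,V_j)$ are i.i.d. with law $P_{UV}$ on a finite set. The channel has a real input $X_t$ and $K$ outputs. The inner output $Y_t=Z_{1,t}$ is $X_t$ plus Gaussian noise of variance $N_1$. For $\ell=2,\dots,K$, the outer output $Z_{\ell,t}$ is $Z_{\ell-1,t}$ plus Gaussian noise of variance $N_\ell-N_{\ell-1}>0$. The noises are white and independent of each other and of the source.

A code sends $k$ letters in $n$ channel uses according to

$$X_t=c_t(S^k,Y^{t-1}). \tag{1}$$

Decoder $\ell$ observes $Z_\ell^n,\dots,Z_K^n$. The inner decoder reconstructs $U^k$ in a finite alphabet $\hat{\mathcal U}$, under an arbitrary real-valued distortion $d_1$. The outer decoders reconstruct $V^k$ under distortions of the form

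$$d_\ell(v,\hat v)=\alpha_\ell(v)+\chi_\ell(\hat v)-\theta(v)\psi_\ell(\hat v), \tag{2}$$

where all functions are bounded and $\theta$ does not depend on $\ell$. This covers squared error on a bounded interval and every bounded distortion when $V$ is binary. For $K=2$ it also covers every distortion with a binary reconstruction.

Fix a power $P$ and a bandwidth ratio $b$. A vector $(D_1,\dots,D_K)$ is *achievable* if, for every $\epsilon>0$, some code has $n\le(b+\epsilon)k$, expected average power at most $P+\epsilon$, and expected per-letter distortions at most $D_\ell+\epsilon$. Let $R(\cdot)$ be the rate–distortion function of $U$, and put

$$C=\tfrac12\log\Big(1+\frac P{N_1}\Big),\qquad \rho_\ell=\sqrt{\frac{P+N_1}{P+N_\ell}}.$$

*Problem 1:* Given $D_1$ with $R(D_1)=bC$, find all $(D_2,\dots,D_K)$ such that $(D_1,\dots,D_K)$ is achievable.

Separate source and channel coding leaves no rate for the outer receivers at this operating point. The optimal performance is described by the following scalar experiment.

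*Definition 1:* Let $\pi$ be a law of $(U,V,\hat U)$, and let $t_\pi(\hat u)=\mathbb E_\pi[\theta(V)\mid\hat U=\hat u]$. Cut the real line into intervals of Gaussian measure $\pi(\hat u)$, arranged in increasing order of $t_\pi(\hat u)$. Let $G$ be standard normal, let $\hat U$ be the label of its interval, and draw $(U,V)$ from $\pi(\cdot\mid\hat U)$. Put $G_\rho=\rho G+\sqrt{1-\rho^2}\,G'$, with $G'$ an independent standard normal, and define

$$\Delta_\ell(\pi)=\inf_g\mathbb E\,d_\ell\big(V,g(G_{\rho_\ell})\big).$$

Let $\mathcal R$ be the convex hull of the vectors

$$\big(I_\pi(U;\hat U),\ \mathbb E_\pi d_1,\ \Delta_2(\pi),\dots,\Delta_K(\pi)\big) \tag{3}$$

over all $\pi$ of the form $P_{UV}P_{\hat U|U}$.

*Theorem 1:* Consider encoders of the form (1) and outer distortions of the form (2), and let $R(D_1)=bC$.

(a) For every $b>0$, if $(D_1,\dots,D_K)$ is achievable, then some point of $\mathcal R$ is coordinatewise at most $(bC,D_1,\dots,D_K)$.

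(b) For $b\ge1$, this condition is also sufficient.

An important special case is that of equiprobable bits $U=V$ with Hamming distortions. Then $bC=\log2-h_b(D_1)$, where $h_b$ is the binary entropy. Since $R$ is strictly convex, the only admissible test channel is the binary symmetric one with crossover $D_1$. The signs of $G$ and $G_\rho$ differ with probability $\pi^{-1}\arccos\rho$. Hence the condition of Theorem 1 reads

$$D_\ell\ \ge\ D_1+(1-2D_1)\,\frac{\arccos\rho_\ell}{\pi},\qquad \ell=2,\dots,K. \tag{4}$$

For $D_1=0$ this is a statement about channel codes. Every sequence of capacity-achieving codes of the form (1), and so every such sequence without feedback, has asymptotic bit error rate at least $\pi^{-1}\arccos\rho_\ell$ at receiver $\ell$. At rates up to one bit per channel use, a single sequence of feedback codes attains this value at all outer receivers.

The encoder (1) does not see the outer outputs. Under the *nested feedback* of [1] it does, and we treat this case at infinite bandwidth. Time runs over $[0,k]$, and

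$$dY=X\,dt+\sqrt{N_1}\,dB_1,\qquad dZ_\ell=dZ_{\ell-1}+\sqrt{N_\ell-N_{\ell-1}}\,dB_\ell,$$

with independent Brownian motions $B_\ell$. The input is a function of the source and of the past of all $K$ outputs.

*Theorem 2:* Let $0\le D_1<1/2$. Suppose that $k$ independent equiprobable bits are sent over this channel with expected energy at most $2N_1(\log2-h_b(D_1))$ per bit, and that the inner bit error rate is at most $D_1$. Then, for every $k$, the outer bit error rates satisfy (4) with $\rho_\ell^2=N_1/N_\ell$. A real-time code, with $k=1$, attains equality for all $\ell$.

The structure of optimal real-time codes for finite channels was found in [1], but their performance was not determined. Feedback does not enlarge the capacity region of our channel [2]. For source broadcast, the outer bound of [3] and its extensions [4]–[6] compare mutual informations with an auxiliary variable $W$. For bits with $D_1=0$ and $b\to\infty$, the bound of [5] requires only that $I(W;\hat V)\le\rho^2I(W;U)$. This permits the error rate $(1-\rho)/2$. For a receiver 1 dB below the design point that value is $0.054$, whereas (4) gives $0.150$. Graceful degradation on the erasure channel was studied in [7], and other source broadcast problems with feedback in [8], [9]. To our knowledge, neither direction of (4) was known.

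The arccosine comes from Borell's theorem that half-spaces are the sets most stable under Gaussian noise [10]. That theorem does not apply directly. The output of a good code is Gaussian only up to a divergence $o(k)$ (compare [11]), and a perturbation of that size can change every decoded letter. Proposition 2 below overcomes this difficulty.

## II. Proofs of the main results

The argument has five steps.

1. *Comparing one bit with a half-space.* A posterior probability that moves hardly faster than that of a half-space is hardly more informative.
2. *Comparing many bits at once.* After a small amount of side information is revealed, almost all decoded bits obey this speed limit.
3. *The converse.* We apply these comparisons to the inner reconstruction.
4. *Matching a source to the channel.* Feedback can make a linear transform of the output imitate the variable $G$ of Definition 1.
5. *Nested feedback.* We compare the decoders' posteriors along the time axis.

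Steps 1 and 2 build on Eldan's proof of Borell's theorem [12]. The removal of correlations by a noisy observation is from [13], [14], and is related to wringing [15]. Step 4 uses Arıkan's transform and martingale [16], [17], a quantile map as in posterior matching [18], and the geometric mean decomposition [19]. Related decompositions were used for source broadcast in [20].

In Steps 1–4 we scale the channel so that $P+N_1=1$. We write $\gamma_n$ for the standard Gaussian law, $\|\cdot\|$ for the Frobenius norm, and $\mathcal W_2$ for the quadratic Wasserstein distance. Talagrand's inequality [21] states that

$$\mathcal W_2^2\big(\mu,\mathcal N(m,vI)\big)\le 2v\,D\big(\mu\,\|\,\mathcal N(m,vI)\big). \tag{5}$$

Define

$$\lambda(p)=\varphi(\Phi^{-1}(p)),\qquad f_{p,\rho}(g)=\Phi\Big(\frac{\Phi^{-1}(p)+\rho g}{\sqrt{1-\rho^2}}\Big).$$

Thus $f_{p,\rho}(G_\rho)$ is the conditional probability, given $G_\rho$, that $G$ lies in the upper half-line of measure $p$.

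### A. Comparing one bit with a half-space

*Proposition 1:* For $u\in(0,1)$ and $\epsilon>0$ there is a $\kappa<\infty$ with the following property. Let $\zeta$ be a continuous $[0,1]$-valued martingale with $\zeta_0=p$ and

$$d[\zeta]_s\le\frac{(\lambda(\zeta_s)+e_s)^2}{1-s}\,ds,\qquad s\le u.$$

Then for every $x$,

$$\mathbb E(\zeta_u-x)_+\le\mathbb E\big(f_{p,\sqrt u}(G)-x\big)_++\epsilon+\kappa\,\mathbb E\int_0^ue_s^2\,ds.$$

*Proof.* We may assume $0<p<1$. Let $\Lambda(s)=-\log(1-s)$. Fix $a\in(0,1/2)$ and define $u'$ by $\Lambda(u')=(1+a)\Lambda(u)+a$. Let $\vartheta$ be the first time that $\zeta\notin(a,1-a)$, capped at $u$.

By the Dambis–Dubins–Schwarz theorem, $\zeta_s=\beta_{[\zeta]_s}$ for a Brownian motion $\beta$ started at $p$, and $\tau=[\zeta]_\vartheta$ is a stopping time of the time-changed filtration. Since $(\lambda+e)^2\le(1+a)\lambda^2+(1+1/a)e^2$,

$$\int_0^\tau\frac{dr}{\lambda(\beta_r)^2}\le(1+a)\Lambda(u)+\frac{1+1/a}{(1-u)\lambda(a)^2}\int_0^ue_s^2\,ds.$$

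Let $\tau'$ be the time at which $\int_0^{\cdot}\lambda(\beta_r)^{-2}dr$ reaches $\Lambda(u')$. Markov's inequality gives $\Pr(\tau>\tau')\le\kappa\,\mathbb E\int_0^ue_s^2ds$, with $\kappa$ depending only on $a$ and $u$.

For a standard Brownian motion $B$, the martingale

$$\zeta^*_s=\Phi\big((\Phi^{-1}(p)+B_s)/\sqrt{1-s}\big)$$

has $d[\zeta^*]_s=\lambda(\zeta_s^*)^2\,d\Lambda(s)$. Applying the same time change to $\zeta^*$ shows that $\beta$ stays in $(0,1)$ until $\tau'$ and that $\beta_{\tau'}$ has the law of $\zeta^*_{u'}$. Optional stopping at $\tau\wedge\tau'\le\tau'$ gives

$$\mathbb E(\zeta_\vartheta-x)_+\le\mathbb E(\zeta^*_{u'}-x)_++\Pr(\tau>\tau').$$

Finally, $\mathbb E|\zeta_u-\zeta_\vartheta|\le2a$ and $\mathbb E(\zeta^*_{u'}-\zeta^*_u)^2\le a(\Lambda(u)+1)$, while $\zeta^*_u$ has the law of $f_{p,\sqrt u}(G)$. A sufficiently small $a$ gives the claim. □

### B. Comparing many bits at once

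Let $Y\in\mathbb R^n$ and $A\in\{0,1\}^k$ be jointly distributed. Put

$$Z=\rho Y+\sqrt{1-\rho^2}\,N,\qquad W=\sqrt q\,A+N',$$

where $N$ and $N'$ are standard Gaussian vectors, independent of each other and of $(Y,A)$. With $p_j=\mathbb E[A_j\mid W]$, define

$$\eta_j(W)=\sup_x\Big\{\mathbb E\big[(\mathbb E[A_j\mid Z,W]-x)_+\bigm|W\big]-\int(f_{p_j,\rho}-x)_+\,d\gamma_1\Big\}\ge0.$$

This measures how far bit $j$ is from obeying Borell's bound.

*Proposition 2:* There is a function $\omega$, depending only on $\rho_2,\dots,\rho_K$, with $\omega(\delta)\to0$ as $\delta\to0$, such that the following holds for all $n$ and $k$. If $0<\delta<1$ and $D(P_Y\|\gamma_n)\le\delta k$, then for some $q\in[\delta,\sqrt\delta]$ and every $\rho\in\{\rho_2,\dots,\rho_K\}$,

$$I(A;W)\le\sqrt\delta\,k/8,\qquad \frac1k\sum_j\mathbb E\,\eta_j(W)\le\omega(\delta).$$

*Proof.* We first work with an arbitrary $q\in[\delta,\sqrt\delta]$. Since $\operatorname{Var}A_j\le1/4$, we have $I(A;W)\le qk/8$. Hence

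$$d:=\mathbb E\,D(P_{Y|W}\|\gamma_n)=D(P_Y\|\gamma_n)+I(Y;W)\le2qk.$$

*Stage 1: A path of observations.* Let $B_u$ be $uY$ plus an independent Brownian bridge on $[0,1]$, and let $\mathcal F_u=\sigma(W,B_s:s\le u)$. The posterior of $(Y,A)$ given $\mathcal F_u$ depends only on $(W,B_u)$, and we may identify $Z$ with $B_{\rho^2}/\rho$. Put $u_0=\max_\ell\rho_\ell^2<1$, the maximum being over the outer receivers, and define

$$Y_u=\frac{Y-B_u}{\sqrt{1-u}},\qquad \Gamma_u=\operatorname{Cov}(Y_u\mid\mathcal F_u),\qquad \Sigma_u=\operatorname{Cov}(A\mid\mathcal F_u).$$

The processes $\zeta_{j,u}=\mathbb E[A_j\mid\mathcal F_u]$ and $v_u=\mathbb E[Y_u\mid\mathcal F_u]/\sqrt{1-u}$ are square-integrable martingales on $[0,u_0]$. In terms of the innovation Brownian motion $d\nu=dB-v\,du$, the filtering equations [22] give

$$d\zeta_j=\frac{\operatorname{Cov}(A_j,Y_u\mid\mathcal F_u)}{\sqrt{1-u}}\,d\nu,\qquad dv=\frac{\Gamma_u-I}{1-u}\,d\nu. \tag{6}$$

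If $Y$ were standard Gaussian given $W$, then $Y_u$ would be standard Gaussian given $\mathcal F_u$. The chain rule therefore gives $\mathbb E\,D(P_{Y_u|\mathcal F_u}\|\gamma_n)\le d$. Let $w_u=\mathcal W_2(P_{Y_u|\mathcal F_u},\gamma_n)$, and note that $(1-u)|v_u|^2\le w_u^2$. By (5) and (6),

$$\mathbb E\,w_u^2\le2d,\qquad \int_0^{u_0}\mathbb E\|\Gamma_u-I\|^2du\le\mathbb E|v_{u_0}|^2\le\frac{2d}{1-u_0}. \tag{7}$$

*Stage 2: The speed limit.* Condition on $\mathcal F_u$. An optimal coupling gives $Y_u=\tilde G+\xi$, with $\tilde G\sim\gamma_n$ and $\mathbb E|\xi|^2=w_u^2$. Among bits of a given mean, the indicator of an upper tail has the largest covariance with a normal variable. Applying this in every direction gives $|\operatorname{Cov}(A_j,\tilde G)|\le\lambda(\zeta_{j,u})$. Thus the excess speeds

$$e_{j,u}=\big(|\operatorname{Cov}(A_j,Y_u)|-\lambda(\zeta_{j,u})\big)_+$$

satisfy

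$$\sum_je_{j,u}^2\le\|\operatorname{Cov}(A,\xi)\|^2\le\|\Sigma_u\|\,\|M\|,\qquad M=\operatorname{Cov}(\xi).$$

For the second inequality, center $A$ and $\xi$, take an independent copy $(A',\xi')$, and apply Cauchy–Schwarz to $\mathbb E\langle A,A'\rangle\langle\xi,\xi'\rangle$.

Since $0\preceq M\preceq2\Gamma_u+2I$, we have

$$\|M\|^2\le4\operatorname{tr}M+2\|M\|\,\|\Gamma_u-I\|.$$

It follows that $\|M\|^2\le8w_u^2+4\|\Gamma_u-I\|^2$. Together with (7) and $d\le 2qk$, this yields

$$\sum_j\mathbb E\int_0^{u_0}e_{j,u}^2\,du\le\Big(\frac{48qk}{1-u_0}\int_0^{u_0}\mathbb E\|\Sigma_u\|^2du\Big)^{1/2}. \tag{8}$$

*Stage 3: The choice of $q$.* For fixed $u$, the filtering equation for the observation $W$ gives

$$\partial_q\,\mathbb E\operatorname{tr}\Sigma_u=-\mathbb E\|\Sigma_u\|^2.$$

As $0\le\operatorname{tr}\Sigma_u\le k/4$, the integral of $\int_0^{u_0}\mathbb E\|\Sigma_u\|^2du$ over $q\in[\delta,\sqrt\delta]$ is at most $k/4$. The integral of $1/q$ over this interval is $\frac12\log(1/\delta)$. So some $q$ in the interval has

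$$q\int_0^{u_0}\mathbb E\|\Sigma_u\|^2du\le\frac{k}{2\log(1/\delta)}.$$

For this $q$, the right side of (8) is at most $5k\,[(1-u_0)\log(1/\delta)]^{-1/2}$. By (6), Proposition 1 applies to each $\zeta_j$, conditionally on $W$, with $u=\rho^2$. For every $\epsilon>0$ we obtain

$$\frac1k\sum_j\mathbb E\,\eta_j(W)\le\epsilon+\frac{5\kappa}{\sqrt{(1-u_0)\log(1/\delta)}}.$$

Take the infimum over $\epsilon$, and then the maximum over $\rho$, to define $\omega$. □

### C. The converse

We now prove Theorem 1(a). The function $L_\ell(m)=\inf_{\hat v}[\chi_\ell(\hat v)-m\psi_\ell(\hat v)]$ is concave and Lipschitz. By (2), a decoder whose posterior mean of $\theta(V)$ is $m$ has least distortion $\mathbb E\alpha_\ell+\mathbb EL_\ell(m)$. In the experiment of Definition 1,

$$\Delta_\ell(\pi)=\mathbb E_\pi\alpha_\ell+\mathbb E\,L_\ell\big(\mathbb E[t_\pi(\hat U)\mid G_{\rho_\ell}]\big). \tag{9}$$

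The quantile function of $t_\pi(\hat U)$ is $L^1$-continuous in $\pi$. Hence the vector (3) is continuous in $\pi$, and $\mathcal R$ is compact.

Take a sequence of codes with $\epsilon\to0$. By degradedness and (1), we may assume that decoder $\ell$ uses only $Z_\ell^n$.

*Stage 1: The output is almost Gaussian.* We have $h(Y^n\mid S^k)=\frac n2\log(2\pi eN_1)$ and $\mathbb E|Y^n|^2\le n(1+\epsilon)$. Therefore

$$I(S^k;Y^n)+D(P_{Y^n}\|\gamma_n)\le n(C+\epsilon/2). \tag{10}$$

On the other hand,

$$I(S^k;Y^n)\ge\sum_jI(U_j;\hat U_j)\ge kR(D_1+\epsilon)=k(bC-o(1)). \tag{11}$$

So $D(P_{Y^n}\|\gamma_n)=o(k)$. Apply Proposition 2 to the $2^{|\hat{\mathcal U}|}k$ bits $A_{j,\mathcal S}=\mathbf 1\{\hat U_j\in\mathcal S\}$, $\mathcal S\subseteq\hat{\mathcal U}$, with $Z=\rho_\ell Z_\ell^n$. We obtain a variable $W$ such that, for every outer receiver,

$$I(S^k;W)=o(k),\qquad \sum_{j,\mathcal S}\mathbb E\,\eta_{j,\mathcal S}(W)=o(k). \tag{12}$$

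*Stage 2: Reduction to one letter.* Let $J$ be uniform on $\{1,\dots,k\}$ and independent of everything else. Put $Q=(J,W)$ and $(S,\hat U)=(S_J,\hat U_J)$. The source letters are independent and $W$ is a noisy function of $Y^n$, so (10) gives

$$I(S;Q)+I(U;\hat U\mid Q)+I(V;\hat U\mid U,Q)+I(S;Y^n\mid\hat U,Q)\le bC+o(1).$$

By (11), the first two terms sum to at least $bC-o(1)$. Using (12), we conclude that $I(U;\hat U\mid Q)\le bC+o(1)$ and that the other three terms vanish.

Let $\pi_Q$ be the conditional law of $(U,V,\hat U)$ given $Q$. By Pinsker's inequality, $\mathbb E[\theta(V)\mid Y^n,Q]-t_{\pi_Q}(\hat U)\to0$ in $L^1$. Revealing $W$ can only help decoder $\ell$, so

$$D_\ell\ge\mathbb E\alpha_\ell+\mathbb EL_\ell(m)-o(1),\qquad m=\mathbb E[t_{\pi_Q}(\hat U)\mid Z_\ell^n,Q]. \tag{13}$$

*Stage 3: Comparison with Definition 1.* Condition on $Q$. Let $t_0<\dots<t_s$ be the values that $t_{\pi_Q}(\hat U)$ takes with positive probability. For $i\ge1$, let $c_i=t_i-t_{i-1}$, $\mathcal S_i=\{t_{\pi_Q}\ge t_i\}$, and $p_i=\pi_Q(\mathcal S_i)$. Then

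$$m=t_0+\sum_ic_i\,\mathbb E[A_{J,\mathcal S_i}\mid Z_\ell^n,Q].$$

The posterior mean in (9) has the law of

$$m^*=t_0+\sum_ic_if_{p_i,\rho_\ell}(G).$$

For $x\in(t_0,t_s)$, choose the value $g$ of $G$ at which $m^*=x$, and put $x_i=f_{p_i,\rho_\ell}(g)$. All the functions $f_{p_i,\rho_\ell}$ are increasing, so

$$(m^*-x)_+=\sum_ic_i\big(f_{p_i,\rho_\ell}(G)-x_i\big)_+.$$

The corresponding relation for $m$ holds with "$\le$", by subadditivity of the positive part. Therefore

$$\mathbb E(m-x)_+\le\mathbb E(m^*-x)_++\sum_ic_i\,\eta_{J,\mathcal S_i}(W).$$

The variables $m$ and $m^*$ have the same mean. On $[t_0,t_s]$, the function $L_\ell$ is an affine function minus a positive mixture of the functions $(\cdot-x)_+$, with total mass at most twice its Lipschitz constant. Averaging over $Q$ and using (9), (12), and (13), we get

$$D_\ell\ge\mathbb E\,\Delta_\ell(\pi_Q)-o(1).$$

Finally, take a subsequential weak limit of the laws of $\pi_Q$. Since $I(S;Q)$ and $I(V;\hat U\mid U,Q)$ vanish, the limit is supported on laws of the form $P_{UV}P_{\hat U|U}$. The mean of (3) under this limit lies in $\mathcal R$. By continuity, it is at most $(bC,D_1,\dots,D_K)$. □

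### D. Matching a source to the channel

*Proposition 3:* Let $b\ge1$. Let $(S,G)$ be any pair with $S$ finite-valued, $G$ standard normal, and $I(S;G)\le bC$. For every $\epsilon>0$ there are a randomized encoder of the form (1), with power at most $P$ and $n\le(b+\epsilon)k$, and a fixed $k\times n$ matrix $O$ with orthonormal rows, such that

$$\mathbb E|OY^n-G^k|^2\le\epsilon k.$$

Here $G^k$ is a random vector for which the pairs $(S_j,G_j)$ are i.i.d. copies of $(S,G)$.

*Proof.* Replacing $G$ by $\sqrt{1-\sigma^2}\,G+\sigma N$ moves it by at most $2\sigma^2$ in mean square and does not increase $I(S;G)$. We may therefore assume that $G$ contains an independent Gaussian summand of variance $\sigma^2>0$.

*Stage 1: Polarization to Gaussian channels.* Consider a pair $(G,\Omega)$, where $\Omega$ is side information. From two independent copies, form

$$G^-=\frac{G_1+G_2}{\sqrt2},\quad \Omega^-=(\Omega_1,\Omega_2),\qquad G^+=\frac{G_1-G_2}{\sqrt2},\quad \Omega^+=(\Omega_1,\Omega_2,G^-).$$

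Start from $(G,S)$ and iterate $r$ times, and let $m=2^r$. By induction, the resulting pairs are $(\tilde Y_i,(S^m,\tilde Y^{i-1}))$ for $i\le m$, where $\tilde Y^m=HG^m$ and $H$ is a normalized Hadamard matrix. Since $H$ is orthogonal, every pair has the form $G=G_0+\sigma N$, with $G$ standard normal and $N$ standard normal independent of $(G_0,\Omega)$.

For such a pair, let $v=\mathbb E\operatorname{Var}(G\mid\Omega)\in[\sigma^2,1]$ and $h=h(G\mid\Omega)$. Define its *defect* as

$$\tfrac12\log(2\pi ev)-h=\mathbb E\,D\big(P_{G|\Omega}\,\|\,\mathcal N(\mathbb E[G\mid\Omega],v)\big).$$

We claim that the average defect of the $m$ pairs tends to zero as $r\to\infty$.

First consider $s$ consecutive minus steps, and let $M=2^s$. These steps leave $v$ unchanged. Let $\xi_1,\dots,\xi_M$ be the copies of $G_0-\mathbb E[G_0\mid\Omega]$, so that $\mathbb E\xi_i^4\le48$.

Given $\Omega^M$, embed the partial sums of the variables $\xi_i/\sqrt M$ in a Brownian motion. Skorokhod's embedding of a centered variable $\xi$ uses a time with mean $\mathbb E\xi^2$ and second moment at most $4\mathbb E\xi^4$ [23, Sec. 37]. Unconditionally, the $M$ times are i.i.d. Their sum $\tau$ has mean $v-\sigma^2$ and variance at most $192/M$. Comparing the Brownian motion at times $\tau$ and $v-\sigma^2$ gives

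$$\mathbb E\,\mathcal W_2^2\big(P_{\sum\xi_i/\sqrt M\,|\,\Omega^M},\ \mathcal N(0,v-\sigma^2)\big)\le\mathbb E|\tau-(v-\sigma^2)|\le14/\sqrt M.$$

By convexity of divergence, two laws convolved with $\mathcal N(0,\sigma^2)$ have divergence at most $\mathcal W_2^2/(2\sigma^2)$. So the defect after $s$ minus steps is at most $7\sigma^{-2}2^{-s/2}$, whatever the starting pair.

Now choose the signs by fair coin tosses, and let $h_r$ be the conditional entropy after $r$ steps. The chain rule gives $h^-+h^+=2h$. Thus $h_r$ is a martingale, bounded between $\frac12\log(2\pi e\sigma^2)$ and $\frac12\log(2\pi e)$, and it converges in $L^1$. After any step, the next $s$ signs are all minus with probability $2^{-s}$. Hence the average defect at level $r$ is at most

$$2^s\,\mathbb E|h_{r+s}-h_r|+7\sigma^{-2}2^{-s/2}.$$

Letting $r\to\infty$ and then $s\to\infty$ proves the claim.

Fix a large $r$, and let $v_1,\dots,v_m$ be the variances of the $m$ pairs. Since defects are nonnegative,

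$$\sum_i\tfrac12\log(1/v_i)\le mI(S;G)\le mbC. \tag{14}$$

*Stage 2: Coding over virtual channels.* Suppose that we have $m$ feedback channels $y_i=x_i+w_i$, with $w_i\sim\mathcal N(0,v_i)$, to be used in order. Given a batch $S^m$, the encoder builds an internal sequence $\tilde Y^m$. At step $i$ it sends

$$x_i=\mathbb E[\tilde Y_i\mid S^m,\tilde Y^{i-1}].$$

It learns $w_i$ from the feedback and sets

$$\tilde Y_i=F_i^{-1}\big(\Phi(w_i/\sqrt{v_i})\big).$$

Here the conditional mean and the conditional distribution function $F_i$ are those of the $i$th pair of Stage 1.

By induction, $(S^m,\tilde Y^m)$ has exactly the law of Stage 1. So $G^m=H^{\mathsf T}\tilde Y^m$ has the required joint law with $S^m$, and $\mathbb Ex_i^2=1-v_i$. The monotone coupling attains $\mathcal W_2$. By (5), $\mathbb E(y_i-\tilde Y_i)^2$ is therefore at most twice the $i$th defect. For large $r$ we obtain $\mathbb E|H^{\mathsf T}y-G^m|^2\le\epsilon m$.

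*Stage 3: Realizing the virtual channels.* Let $n_0=\lceil bm\rceil$. Since $b\ge1$, we have $n_0\ge m$. Put $v_i=1$ and $x_i=0$ for $m<i\le n_0$. By (14), the geometric mean $\bar v$ of $v_1,\dots,v_{n_0}$ is at least $e^{-2C}=N_1$.

The geometric mean decomposition [19] provides an orthogonal matrix $O_0$ and a lower triangular matrix $T$, with all diagonal entries $\sqrt{\bar v}$, such that

$$O_0\operatorname{diag}(v)\,O_0^{\mathsf T}=TT^{\mathsf T}.$$

In a round of $n_0$ channel uses, the encoder sends

$$X_t=(O_0x)_t+\sum_{s<t}T_{ts}\,\xi_s+\xi'_t.$$

Here $\xi_t'$ is its own fresh $\mathcal N(0,\bar v-N_1)$ noise, and $\sqrt{\bar v}\,\xi_t$ is the sum of $\xi_t'$ and the channel noise. The encoder knows $\xi_s$ for $s<t$ by feedback.

The output of the round is $Y=O_0x+T\xi$. Hence $O_0^{\mathsf T}Y=x+w$, where $w\sim\mathcal N(0,\operatorname{diag}(v))$ is independent of the source and of earlier rounds. Moreover, $\mathbb E|Y|^2=\mathbb E|x|^2+\sum_iv_i\le n_0$. So the input power is at most $1-N_1=P$.

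Each round supplies one use of every virtual channel. To use them in order, assign channel $i$ of round $a+i-1$ to batch $a$, and put $x_i=0$ in unused slots. Then $M'$ batches need $M'+m-1$ rounds, and $n/k\to n_0/m\le b+1/m$ as $M'\to\infty$. The matrix $O$ applies $O_0^{\mathsf T}$ to each round, selects coordinates, and applies $H^{\mathsf T}$ to each batch. Its rows are orthonormal. □

*Proof of Theorem 1(b).* Write the given point of $\mathcal R$ as a finite mixture, with index $Q$ independent of the source. Give all terminals an i.i.d. sequence of such indices. Given $Q$, couple $(U,V)$ with $G$ as in Definition 1. Then $G$ is independent of $Q$, and

$$I(U,V,Q;G)=I(U;\hat U\mid Q)\le bC.$$

Apply Proposition 3 to $S=(U,V,Q)$.

The inner decoder outputs the label of the interval that contains $(OY^n)_j$. The labels are piecewise constant, so its distortion tends to $\mathbb Ed_1$ as $\epsilon\to0$.

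Since $O$ has orthonormal rows,

$$\rho_\ell OZ_\ell^n=\rho_\ell OY^n+\sqrt{1-\rho_\ell^2}\,N,$$

with $N$ standard Gaussian and independent of $(S^k,G^k,Y^n)$. Decoder $\ell$ applies a nearly optimal rule $g$ of Definition 1 to each coordinate. A small shift changes a Gaussian law little in total variation, so its distortion approaches the mixture of the values $\Delta_\ell$.

It remains to remove the shared and private randomness. The vector of power and distortions is an average over deterministic codes, and hence a finite convex combination of their vectors. Concatenating those codes in suitable proportions approximates it. □

### E. Nested feedback

*Proof of Theorem 2.* Take the bits to be $\pm1$, and let $a=1-2D_1$. Let $\mathcal F_t$ be generated by all outputs up to time $t$. Let $\mathsf P$ be the law of the outputs, and $\mathsf P_0$ their law under zero input. Girsanov's theorem [22] gives

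$$I(U^k;\mathcal F_k)+D(\mathsf P\|\mathsf P_0)\le\frac1{2N_1}\mathbb E\int_0^kX_t^2\,dt\le k(\log2-h_b(D_1)).$$

Let $m_{j,t}=\mathbb E[U_j\mid\mathcal F_t]$. The hypothesis on the inner receiver gives

$$I(U^k;\mathcal F_k)\ge\sum_j\Big[\log2-\mathbb E\,h_b\Big(\frac{1-|m_{j,k}|}2\Big)\Big]\ge k(\log2-h_b(D_1)).$$

Equality therefore holds throughout. Thus $\mathsf P=\mathsf P_0$, and strict concavity of $h_b$ gives $|m_{j,k}|=a$ almost surely.

Fix $j$ and $\ell$. Define the $[0,1]$-valued martingales

$$\xi_t=\tfrac12(1+m_{j,t}/a),\qquad \eta_t=\Pr(\hat V_{\ell,j}=1\mid\mathcal F_t).$$

The outputs are equivalent to $(Y,B_2,\dots,B_K)$, and only $Y$ has a drift given the source. Since $\mathsf P=\mathsf P_0$, the filtering equation shows that $\xi$ is a stochastic integral with respect to $Y$ alone. By martingale representation, $\eta$ is a stochastic integral with respect to $(Z_\ell,B_{\ell+1},\dots,B_K)$. Consequently, with $\rho^2=N_1/N_\ell$,

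$$|d[\xi,\eta]|\le\rho\sqrt{d[\xi]\,d[\eta]}.$$

Following [24], let $\Psi(x,y)=\Pr(G\le\Phi^{-1}(x),\ G_\rho\le\Phi^{-1}(y))$. Differentiation shows that on $(0,1)^2$,

$$\Psi_{xx}\le0,\qquad \Psi_{yy}\le0,\qquad \Psi_{xx}\Psi_{yy}=\rho^2\Psi_{xy}^2.$$

By Itô's formula, $\mathbb E\Psi(\xi_t,\eta_t)$ is nonincreasing. (To avoid the boundary, first shrink both martingales toward $1/2$, and then use continuity of $\Psi$.) The terminal values are binary, so $\mathbb E\,\xi_k\eta_k\le\Psi(1/2,\eta_0)$. Therefore

$$\Pr(\xi_k\ne\eta_k)\ge\tfrac12+\eta_0-2\Psi(\tfrac12,\eta_0)\ge\pi^{-1}\arccos\rho.$$

The last step holds because the middle expression is the error probability of a test for the sign of $G$ based on $G_\rho$. Given the outputs, $U_j$ differs from the sign of $m_{j,k}$ with probability $D_1$. This proves (4).

For equality, let $B$ be a standard Brownian motion on $[0,1]$, and let $U$ be the sign of its endpoint, flipped with probability $D_1$. The conditional probability of $U=u$ given the path up to time $t$ is $p_u(t,B_t)$, where

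$$p_u(t,y)=\tfrac12\Big[1+ua\Big(2\Phi\big(y/\sqrt{1-t}\big)-1\Big)\Big].$$

By Doob's $h$-transform, given $U$ the process $B$ has drift $\partial_y\log p_U(t,B_t)$. The expected energy of this drift is $2I(U;B)=2(\log2-h_b(D_1))$. The drift is locally Lipschitz for $t<1$, so the feedback rule

$$X_t=\sqrt{N_1}\,(\partial_y\log p_U)\big(t,Y_t/\sqrt{N_1}\big)$$

is well defined and gives $(U,Y/\sqrt{N_1})$ the law of $(U,B)$. Each decoder outputs the sign of its own channel output at time 1, which attains (4). □

## III. Conclusion

For memoryless finite sources, outer distortions of the form (2), and $b\ge1$, we determined the part of the distortion region on which the inner receiver uses its full capacity. With feedback from the inner receiver, one code can look to every receiver like a scalar Gaussian variable followed by a quantizer. No code of the form (1) does better. The limit comes from Gaussian isoperimetry, and for bits at large bandwidth it is strictly stronger than the mutual-information bound of [5].

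Several questions remain. We allowed feedback from the outer receivers only in the setting of Theorem 2, and we do not know whether it changes the asymptotic answer in Theorem 1. We have also not determined whether the bound can be attained for $b<1$ or without feedback, or what the region is when the inner receiver operates below its capacity.
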